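# A Short Proof of the Minimax Testing Rate for Fixed Design Spatial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that $n^{-2\beta/(4\beta+N)}$ is the minimax rate for testing a regression function observed on an $N$-dimensional grid with spatially correlated errors, a result stated by Bouka (2024). We keep Bouka's statistic. Its asymptotic normality follows from Lyapunov's theorem and its power from Chebyshev's inequality. The published normalization of the statistic is incorrect, and we supply the right one.

**Résumé.** Nous donnons une preuve courte de la vitesse minimax de test énoncée par Bouka (2024) pour une régression sur une grille à erreurs corrélées. La statistique reste la même, mais sa normalisation est corrigée.

*Keywords:* minimax testing, spatial regression, cumulants.

## 1. Introduction

Minimax testing asks how far a regression function must lie from a specified one before the difference can be detected. For independent data the answer is classical: see Ingster [8], Ingster and Suslina [9], Gayraud and Pouet [7] for a one-dimensional fixed design, and Arias-Castro, Pelletier and Saligrama [2] for densities in any dimension. Bouka [4] adapted the statistic of [7] to the model

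$$Y_i=r(x_i)+\epsilon_i,\qquad i\in\mathcal I, \tag{1.1}$$

where the $n$ points $x_i$ form a grid in $[0,1]^N$ and the errors are spatially correlated. The main result of [4] is that the minimax rate for testing $r=r_0$ against alternatives of Hölder smoothness $\beta$ is

$$\psi_n=n^{-2\beta/(4\beta+N)}.$$

The proof in [4], the only one we know for this model, uses a decomposition into large and small blocks, a comparison of characteristic functions, a coupling, Bernstein's inequality, and approximation results from [7, 9]. We need none of these. Up to a negligible diagonal term, the noise in the statistic is a weighted sum of squares of independent cell totals, so it suffices to control six moments of each total. Mixing is used once, to obtain that control.

The individual tools are known. Bounding cumulants through mixing is standard; see Andrews [1, Lemma 1]. Our Lemma 6.3 is a discrete form of Ingster's approximation inequality [9, Proposition 2.16]. We prove it by a reduction to polynomials, as in [2], and the norming-set argument of [10]. The lower bound combines Ingster's random-sign prior [8] with the usual spectral bound for covariance matrices, a general form of which is in [3].

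Two statements of [4] cannot be proved as printed. First, the statistic does not have the limit law claimed there, so its critical value must change. Second, the lower bound is stated for errors that are both bounded and Gaussian, and for an impossible range of error probabilities. We prove the corrected statements, with the same statistic and the same rate, for all the values of $\beta$ and $N$ in [4]. Remarks 1–3 list the differences.

Sections 2 and 3 describe the problem and the test. Section 4 states the results, Section 5 comments on them, and Section 6 contains the proofs.

## 2. Notation and Minimax Principle

Let $N\in\{1,2,3\}$ and $\beta>N/4$. This includes the range in [4], which is $\beta\ge(3N-1)/8$ with strict inequality for $N=1$. Put
$$\mathcal I=\prod_{l=1}^N\{1,\dots,n_l\},\qquad n=n_1\cdots n_N,\qquad x_i=(i_1/n_1,\dots,i_N/n_N).$$
Limits are taken as $\min_l n_l\to\infty$.

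Let $s=\lfloor\beta\rfloor$. The class $\Sigma=\Sigma(\beta,L,M)$ consists of the functions $r$ on $[0,1]^N$ such that $\|r\|_\infty\le M$,
$$|D^\gamma r(x)-D^\gamma r(y)|\le L\|x-y\|^{\beta-s}\qquad(|\gamma|\le s),$$
and, when $\beta>1$, $\|\nabla r\|_\infty\le M$. Given $r_0\in\Sigma$, we test
$$H_0:r=r_0\quad\text{against}\quad r\in\Lambda(\psi)=\{r\in\Sigma:\|r-r_0\|_2\ge\psi\}.$$
The error probabilities of a test $\Delta\in\{0,1\}$ are
$$R_0(\Delta)=\mathbb P_{r_0}(\Delta=1),\qquad R_1(\Delta,\psi)=\sup_{r\in\Lambda(\psi)}\mathbb P_r(\Delta=0).$$

Fix $\alpha_1\in(0,1)$. A sequence of tests has asymptotic level $\alpha_1$ if
$$\limsup R_0(\Delta_n)\le\alpha_1. \tag{2.1}$$
We call $\psi_n$ the minimax rate if, for every $\alpha_2\in(0,1-\alpha_1)$, there are $A,a>0$ such that some sequence obeying (2.1) satisfies
$$\limsup R_1(\Delta_n,A\psi_n)\le\alpha_2, \tag{2.2}$$
while every sequence obeying (2.1) satisfies
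$$\liminf R_1(\Delta_n,a\psi_n)\ge\alpha_2. \tag{2.3}$$

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the grid, on $r\in\Sigma$, or on $A$ and $a$.

## 3. The Optimal Test Procedure

Let $m=\lfloor n^{2/(4\beta+N)}\rfloor$ and suppose, as in [4], that $m<\min_l n_l$. Cut $[0,1]$ into the $m$ intervals $[(j-1)/m,j/m)$, closing the last one. Their products are $K=m^N$ cells $A_k$, $k\in\{1,\dots,m\}^N$. Write
$$J_k=\{i:x_i\in A_k\},\qquad d_k=|J_k|,\qquad d=\frac nK,\qquad \rho=\frac{\sqrt K}{n}=\frac1{d\sqrt K}.$$
Along axis $l$, each interval contains between $n_l/(2m)$ and $2n_l/m$ grid points. Together with $\beta>N/4$ and the choice of $m$, this gives
$$K,d\to\infty,\qquad 2^{-N}d\le d_k\le2^Nd,\qquad \rho\le\psi_n^2\le m^{-2\beta}\le C\rho. \tag{3.1}$$

Let $\varphi$ be the known correlation function of Assumption 1 below. Set $\varphi_{ij}=\varphi(\|i-j\|)$, $S=\sum_{i\in\mathbb Z^N}\varphi(\|i\|)<\infty$, and
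$$S_k=\frac1d\sum_{i,j\in J_k}\varphi_{ij},\qquad V_k=\frac1{d^2}\sum_{\substack{i,j,i',j'\in J_k\\ \text{distinct}}}(\varphi_{ij}\varphi_{i'j'}+\varphi_{ij'}\varphi_{i'j}),\qquad w_k=\frac1{\sqrt{1+V_k}}.$$
Since $\varphi\ge0$ and $\varphi(0)=1$,
$$c\le S_k\le C,\qquad V_k\le2(S_k-d_k/d)^2,\qquad c\le w_k\le1. \tag{3.2}$$

With $p=\lfloor(\log n)^{1/N}\rfloor$, $e_1=(1,0,\dots,0)$ and $\mathcal I^p=\{i\in\mathcal I:i_1>p\}$, the error variance is estimated by
$$\widehat\sigma^2=\frac1{2|\mathcal I^p|}\sum_{i\in\mathcal I^p}(Y_i-Y_{i-pe_1})^2.$$
For $y\in\mathbb R^{\mathcal I}$, define
$$Q(y)=\rho\sum_kw_k\sum_{\substack{i,j\in J_k\\i\ne j}}y_iy_j,\qquad \nu=\rho\sum_kw_k\sum_{\substack{i,j\in J_k\\i\ne j}}\varphi_{ij}.$$
Note that $0\le\nu\le S\sqrt K$. In terms of $X_i=Y_i-r_0(x_i)$, the statistic of [4] is
$$T_n=\rho\left(\frac{Q(X)}{\widehat\sigma^2}-\nu\right).$$
We ignore the event $\widehat\sigma^2=0$, whose probability tends to zero uniformly in $r$ by Lemma 6.2.

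Let $\theta$ be the proportion of $i\in\mathcal I^p$ for which $i$ and $i-pe_1$ lie in the same $J_k$. Put
$$\lambda=1-\theta\varphi(p),\qquad \delta_n=\frac\nu\lambda-\nu,\qquad \tau_n^2=\frac2K\sum_kw_k^2S_k^2.$$
These numbers depend only on $\varphi$, the grid and the cells. They satisfy $\lambda\to1$, $\delta_n\ge0$ and $c\le\tau_n\le C$. With $c_0$ the $(1-\alpha_1)$-quantile of $\mathcal N(0,1)$, the test is
$$\Delta_n^*=\mathbf 1\{T_n>(\delta_n+c_0\tau_n)\rho\}. \tag{3.3}$$

## 4. Assumptions and Main Results

### 4.1. Assumptions

The law of the errors may depend on the grid, but the constants below may not.

**Assumption 1.** The vectors $(\epsilon_i)_{i\in J_k}$ are centred and independent of one another. For $i,j$ in the same $J_k$, $\operatorname{Cov}(\epsilon_i,\epsilon_j)=\sigma^2\varphi_{ij}$, where $\sigma>0$ is unknown. For some $b>0$, $\varphi(t)$ is one of
$$e^{-t/b},\qquad\Big(1+\frac tb\Big)e^{-t/b},\qquad\Big(1+\frac tb+\frac{t^2}{3b^2}\Big)e^{-t/b},\qquad e^{-t^2/b^2}.$$
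These are the Matérn correlations of orders $\mu=1/2,\,3/2,\,5/2,\,\infty$.

**Assumption 2.** $|\epsilon_i|\le M_1$ for all $i$.

**Assumption 3.** There is $\xi>5N$ such that, for all $k$ and all disjoint nonempty $E_1,E_2\subset J_k$,
$$\alpha(E_1,E_2)\le C\min(|E_1|,|E_2|)\operatorname{dist}(E_1,E_2)^{-\xi}.$$
Here $\alpha(E_1,E_2)$ is the supremum of $|\mathbb P(B_1\cap B_2)-\mathbb P(B_1)\mathbb P(B_2)|$ over events $B_l$ determined by $(\epsilon_i)_{i\in E_l}$.

**Assumption 4.** Each vector $(\epsilon_i)_{i\in J_k}$ is Gaussian.

**Remark 1.** Assumption 1 of [4] displays only zero covariance between cells. However, the proof of Theorem 4.1 there cites it as giving independence, and the proof of Theorem 4.3 factorizes the likelihood over cells. We therefore state independence explicitly. Section 6.5 shows that zero covariance would not suffice.

Otherwise our hypotheses are weaker. The mixing exponent in [4] is $\xi>4(4\beta+N)$, which exceeds $8N$. We do not use the fourth-moment identity [4, (4.2)]. Nor do we assume stationarity, which cannot hold on the whole grid when neighbours across a cell boundary are uncorrelated.

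### 4.2. Results

We begin with the null distribution.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold, or that Assumptions 1 and 4 hold. Under $H_0$,*
$$\frac{T_n/\rho-\delta_n}{\tau_n}\xrightarrow{D}\mathcal N(0,1).$$

The second result is the upper bound.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, $R_0(\Delta_n^*)\to\alpha_1$, and for every $\alpha_2\in(0,1)$ there is $A>0$ such that $\Delta_n^*$ satisfies (2.2). The test $\mathbf 1\{T_n>c_0\rho\}$ of [4] also satisfies (2.2).*

The third is the matching lower bound.

**Theorem 4.3.** *Suppose that Assumptions 1 and 4 hold, and that $r_0\in\Sigma(\beta,L',M')$ with $L'<L$ and $M'<M$. For all sufficiently small $a>0$,*
$$\inf_\Delta\{R_0(\Delta)+R_1(\Delta,a\psi_n)\}\ge1-\big(e^{Ca^4}-1\big)^{1/2}.$$
*Hence (2.3) holds for every $\alpha_2<1-\alpha_1$ and a suitable $a$, and $\psi_n$ is the minimax rate.*

**Remark 2.** Theorem 4.1 of [4] amounts to taking $\delta_n=0$ and $\tau_n=1$. This is incorrect. If $n_1=\dots=n_N$, then $n_1/m\to\infty$, so $d_k/d\to1$ and $S_k\to S$ uniformly in $k$. By (3.2) and $S\ge1$,
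$$\liminf\tau_n^2\ge\frac{2S^2}{1+2(S-1)^2}>1.$$
Our Theorem 4.1 then shows that $T_n/\rho$ does not converge to $\mathcal N(0,1)$. Since $\delta_n\ge0$, it also shows that the critical value $c_0\rho$ violates (2.1) when $\alpha_1<1/2$. The variance calculation in [4, Lemma 6.1] omits covariances between products $\epsilon_i\epsilon_j$ that share sites. Section 6.5 gives errors satisfying Assumptions 1–3 of [4], so the discrepancy does occur.

**Remark 3.** The lower bound in [4] imposes Assumptions 2 and 4 together, although they exclude each other. We drop Assumption 2. It also allows every $\alpha_2\in[0,1]$, but (2.3) fails for $\alpha_2>1-\alpha_1$. To see this, reject when the fractional part of $nY_{(1,\dots,1)}$ is below $\alpha_1$. With Gaussian errors, the rejection probability tends to $\alpha_1$ uniformly in $r$. We make no claim at the endpoint $\alpha_2=1-\alpha_1$.

## 5. Concluding Remarks

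Because Theorem 4.2 covers Gaussian errors, the upper and lower bounds hold in a common model. The proofs of Theorems 4.1 and 4.2 use Assumptions 2–4 only through the cumulant bound (6.1), so they apply to any errors satisfying Assumption 1 and (6.1). The restriction $N\le3$ serves only to control the bias of $\widehat\sigma^2$. As in [4], the smoothness $\beta$ and the correlation $\varphi$ are known, and dependence between cells is not treated.

## 6. Proofs of Main Results

### 6.1. Preliminary Lemmas

The hypotheses of Theorem 4.1 are in force in Sections 6.1–6.3. We use two textbook facts.

- The joint cumulant $\operatorname{cum}(U_1,\dots,U_q)$ is multilinear and is a fixed polynomial in the moments $\mathbb E\prod_{l\in B}U_l$, $B\subset\{1,\dots,q\}$. It vanishes if its arguments split into two independent nonempty groups, or if they are jointly Gaussian and $q\ge3$. Conversely, moments are polynomials in cumulants [5, §2.3].
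- If $U_l$ is a bounded function of $(\epsilon_i)_{i\in E_l}$ for $l=1,2$, then $|\operatorname{Cov}(U_1,U_2)|\le4\|U_1\|_\infty\|U_2\|_\infty\,\alpha(E_1,E_2)$ [6, §1.2.2].

**Lemma 6.1.** *For $2\le q\le6$,*
$$\max_{i_1}\sum_{i_2,\dots,i_q\in\mathcal I}|\operatorname{cum}(\epsilon_{i_1},\dots,\epsilon_{i_q})|\le C. \tag{6.1}$$
*Consequently, for all real coefficients,*
$$\operatorname{Var}\Big(\sum_ia_i\epsilon_i\Big)\le C\sum_ia_i^2,\qquad\operatorname{Var}\Big(\sum_{i,j}a_{ij}\epsilon_i\epsilon_j\Big)\le C\sum_{i,j}a_{ij}^2. \tag{6.2}$$

*Proof.* For $q=2$ the sum is at most $\sigma^2S$, which also settles the Gaussian case.

Under Assumptions 1–3, only tuples of sites in a single $J_k$ contribute. Let $t=\max_l\|i_l-i_1\|$ and suppose $t>0$. When the numbers $\|i_l-i_1\|$ are sorted, two consecutive ones differ by at least $t/5$. This gap splits the sites into sets $E_1,E_2$ at distance at least $t/5$.

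Replace $(\epsilon_i)_{i\in E_2}$ by a copy independent of $(\epsilon_i)_{i\in E_1}$. The cumulant becomes zero, while each moment in it changes by at most $Ct^{-\xi}$, by the covariance inequality. All these moments are bounded, so the original cumulant is $O((1+t)^{-\xi})$. This bound also holds for $t=0$. For fixed $i_1$, there are $O((1+h)^{5N-1})$ tuples with $h\le t<h+1$. Since $\xi>5N$, (6.1) follows.

A symmetric matrix whose absolute row sums are at most $C$ has operator norm at most $C$. By (6.1), this applies to the covariance matrix $\Gamma$ of the $\epsilon_i$. It also applies to the covariance matrix of the products $\epsilon_i\epsilon_j$, because
$$\operatorname{Cov}(\epsilon_i\epsilon_j,\epsilon_{i'}\epsilon_{j'})=\Gamma_{ii'}\Gamma_{jj'}+\Gamma_{ij'}\Gamma_{ji'}+\operatorname{cum}(\epsilon_i,\epsilon_j,\epsilon_{i'},\epsilon_{j'}).$$
This proves (6.2). ∎

**Lemma 6.2.** *Uniformly in $r\in\Sigma$, $\ \mathbb E_r(\widehat\sigma^2-\lambda\sigma^2)^2=o(1/K)$.*

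*Proof.* Since $p=O(\log m)$ and $m<n_1$, we have $|\mathcal I^p|\ge n/2$ for large $n$. The differences $u_i=r(x_i)-r(x_{i-pe_1})$ satisfy $|u_i|\le C(p/m)^{\min(\beta,1)}$. For $\beta\ne1$ this is immediate from the definition of $\Sigma$. For $\beta=1$, the mean value theorem gives $|\partial_1r|\le2M+L$.

Expanding the squares splits $\widehat\sigma^2$ into three parts: a constant of size at most $\max u_i^2$, a linear form in $\epsilon$, and a quadratic form in $\epsilon$ with mean $\sigma^2(1-\theta\varphi(p))=\lambda\sigma^2$. Each form has $O(n)$ nonzero coefficients, all $O(1/n)$. By (6.2),
$$\mathbb E_r(\widehat\sigma^2-\lambda\sigma^2)^2\le C(p/m)^{4\min(\beta,1)}+C/n.$$
This is $o(m^{-N})$, because $4\min(\beta,1)>N$ and $d\to\infty$. ∎

For a function $g$, let $\bar g_k=d_k^{-1}\sum_{i\in J_k}g(x_i)$.

**Lemma 6.3.** *Let $r\in\Sigma$, $g=r-r_0$ and $G_k=\sup_{A_k}|g|$. For large $n$,*
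$$\sum_kG_k^2\le C\sum_k\bar g_k^2+CKm^{-2\beta}.$$

*Proof.* Polynomials of degree at most $s$ form a finite-dimensional space. By equivalence of norms and scaling, there is $C_0\ge1$ such that $\sup_U\|\nabla P\|\le C_0h^{-1}\sup_U|P|$ for every such polynomial $P$ and every cube $U$ of side $h$.

Fix an integer $R\ge2C_0\sqrt N$, and let $U$ be a cube made of $R^N$ cells. On each of these cells, $P$ oscillates by at most $\frac12\sup_U|P|$. Therefore
$$\sup_U|P|\le2\max_{A_l\subset U}|\bar P_l|.$$
Take for $P$ the Taylor polynomial of $g$ of degree $s$ at the centre of $U$. Then $\sup_U|g-P|\le Cm^{-\beta}$, and so
$$\sup_U|g|\le2\max_{A_l\subset U}|\bar g_l|+Cm^{-\beta}.$$
Once $m\ge R$, every cell lies in such a cube. Hence $G_k^2\le8\sum_{\|l-k\|_\infty<R}\bar g_l^2+Cm^{-2\beta}$. Summing over $k$ gives the result. ∎

### 6.2. Proof of Theorem 4.1

The cell totals $Z_k=d^{-1/2}\sum_{i\in J_k}\epsilon_i$ are independent and centred, with variances $\sigma^2S_k$. By (6.1), their cumulants of order $q\le6$ are $O(d^{1-q/2})$. Thus, uniformly in $k$,
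$$\operatorname{Var}(Z_k^2)=2\sigma^4S_k^2+O(1/d),\qquad\mathbb EZ_k^6\le C.$$

Since $\mathbb EQ(\epsilon)=\sigma^2\nu$, adding and subtracting the diagonal terms gives
$$Q(\epsilon)-\sigma^2\nu=\frac1{\sqrt K}\sum_kw_k(Z_k^2-\sigma^2S_k)-\rho\sum_kw_k\sum_{i\in J_k}(\epsilon_i^2-\sigma^2).$$
By (6.2), the last term has variance at most $C\rho^2n=C/d\to0$. The first term is a sum of independent centred variables. Its variance is $\sigma^4\tau_n^2+o(1)$, and the third absolute moments of its summands add up to $O(K^{-1/2})$. Lyapunov's theorem yields
$$\frac{Q(\epsilon)-\sigma^2\nu}{\sigma^2\tau_n}\xrightarrow{D}\mathcal N(0,1).$$

By the definitions of $T_n$ and $\delta_n$, for every $r$,
$$\widehat\sigma^2\Big(\frac{T_n}\rho-\delta_n\Big)=Q(X)-\sigma^2\nu-D_n,\qquad D_n=\frac\nu\lambda(\widehat\sigma^2-\lambda\sigma^2). \tag{6.3}$$
Since $\nu\le S\sqrt K$ and $\lambda\to1$, Lemma 6.2 shows that $D_n\to0$ and $\widehat\sigma^2\to\sigma^2$ in mean square, uniformly in $r\in\Sigma$. Under $H_0$ we have $X=\epsilon$, and Slutsky's theorem completes the proof. ∎

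### 6.3. Proof of Theorem 4.2

Theorem 4.1 gives $R_0(\Delta_n^*)\to\alpha_1$.

Now let $r\in\Lambda(A\psi_n)$ and $g=r-r_0$, and write $g$ also for the vector $(g(x_i))_i$. Since $\rho^2d^2K=1$, (3.1) gives
$$u:=\rho d^2\sum_kG_k^2=\frac1{\rho K}\sum_kG_k^2\ge\frac{\|g\|_2^2}\rho\ge A^2.$$
By Lemma 6.3, (3.1) and (3.2),
$$Q(g)=\rho\sum_kw_k\Big(d_k^2\bar g_k^2-\sum_{i\in J_k}g(x_i)^2\Big)\ge cu-\frac{Cm^{-2\beta}}\rho-\frac{Cu}d\ge\frac{cu}2,$$
provided $A$ and $n$ exceed constants that do not depend on $r$.

Both critical values in the theorem are at most $(\delta_n+t)\rho$ for some constant $t$. So if either test accepts, then $W:=\widehat\sigma^2(T_n/\rho-\delta_n-t)\le0$. Substituting $X=g+\epsilon$ in (6.3) gives
$$W-Q(g)=\big(Q(\epsilon)-\sigma^2\nu\big)+\sum_ia_i\epsilon_i-D_n-t\widehat\sigma^2,$$
where $a_i=2\rho w_k\sum_{j\in J_k\setminus\{i\}}g(x_j)$ for $i\in J_k$.

By (6.2), the first term on the right has mean square at most $C\rho^2Kd^2=C$. The second has mean square at most $C\rho^2d^3\sum_kG_k^2=Cu/\sqrt K$. The last two are bounded in mean square. Chebyshev's inequality now gives
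$$\mathbb P_r(W\le0)\le\frac{\mathbb E_r(W-Q(g))^2}{Q(g)^2}\le\frac{C(1+u)}{u^2}\le\frac C{A^2},$$
uniformly over $\Lambda(A\psi_n)$. Taking $A$ large proves (2.2). ∎

### 6.4. Proof of Theorem 4.3

Let $\Gamma_k$ be the covariance matrix of $(\epsilon_i)_{i\in J_k}$. We have $\varphi(\|x\|)=\int_{\mathbb R^N}e^{\mathrm i\langle x,\omega\rangle}F(\omega)\,d\omega$, where $F$ is a positive multiple of $(b^{-2}+\|\omega\|^2)^{-\mu-N/2}$, or a Gaussian density when $\mu=\infty$ [11, §4.2.1]. In each case $F\ge c$ on $[-\pi,\pi]^N$. Parseval's identity on that cube gives
$$v^T\Gamma_kv=\sigma^2\int_{\mathbb R^N}\Big|\sum_{j\in J_k}v_je^{\mathrm i\langle j,\omega\rangle}\Big|^2F(\omega)\,d\omega\ge c\|v\|^2. \tag{6.4}$$

Fix a smooth function $f$ with compact support in $(0,1)^N$ and $\int f^2=1$. Let $z_k$ be the lower corner of $A_k$. For $\eta\in\{-1,1\}^K$, put
$$f_k(x)=am^{-\beta}f(m(x-z_k)),\qquad g_\eta=\sum_k\eta_kf_k.$$
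The supports are disjoint, so $\|g_\eta\|_2=am^{-\beta}\ge a\psi_n$, and the derivatives of $g_\eta$ of order $j\le s+1$ are bounded by $Cam^{j-\beta}$. Thus, for $|\gamma|\le s$,
$$|D^\gamma g_\eta(x)-D^\gamma g_\eta(y)|\le Cam^{s-\beta}\min(1,m\|x-y\|)\le Ca\|x-y\|^{\beta-s}.$$
Also $\|g_\eta\|_\infty\le Ca$, and $\|\nabla g_\eta\|_\infty\le Ca$ if $\beta>1$. Since $L'<L$ and $M'<M$, every $r_0+g_\eta$ lies in $\Lambda(a\psi_n)$ when $a$ is small.

Let $v_k=(f_k(x_i))_{i\in J_k}$ and $q_k=v_k^T\Gamma_k^{-1}v_k$. By (6.4) and (3.1),
$$q_k\le Ca^2dm^{-2\beta}\le Ca^2/\sqrt K.$$
Under $H_0$, the variables $U_k=v_k^T\Gamma_k^{-1}(X_i)_{i\in J_k}$ are independent with laws $\mathcal N(0,q_k)$. The uniform mixture of the laws $\mathbb P_{r_0+g_\eta}$ has density $\mathcal L=\prod_ke^{-q_k/2}\cosh U_k$ with respect to $\mathbb P_{r_0}$. Since $\mathbb E_{r_0}\cosh^2U_k=(1+e^{2q_k})/2$,
$$\mathbb E_{r_0}\mathcal L^2=\prod_k\cosh q_k\le\exp\Big(\frac12\sum_kq_k^2\Big)\le e^{Ca^4}.$$
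For any test $\Delta$, the Cauchy–Schwarz inequality then gives
$$R_0(\Delta)+R_1(\Delta,a\psi_n)\ge\mathbb E_{r_0}[\Delta+\mathcal L(1-\Delta)]=1-\mathbb E_{r_0}[(\mathcal L-1)\Delta]\ge1-\big(e^{Ca^4}-1\big)^{1/2}.$$
If $\alpha_1+\alpha_2<1$, the right side exceeds $\alpha_1+\alpha_2$ for small $a$. This proves (2.3), and with Theorem 4.2 it identifies the minimax rate. ∎

### 6.5. An Example for Remarks 1 and 2

This example is not used in the proofs above. Choose $b$ so small that $S<2$. Attach i.i.d. variables $\zeta_i$ and $\zeta_{\{i,j\}}$ to the sites and unordered pairs of $\mathbb Z^N$. Take them bounded and symmetric, with a smooth density, variance $1$ and fourth moment $3$. The field
$$\widetilde\epsilon_i=\sqrt{2-S}\,\zeta_i+\sum_{j\ne i}\sqrt{\varphi_{ij}}\,\zeta_{\{i,j\}}$$
is stationary and bounded, with covariance $\varphi_{ij}$. Its fourth cumulants vanish, so it satisfies [4, (4.2)].

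Let $E_1,E_2$ be disjoint finite sets. Deleting the terms indexed by pairs that join them makes the two restrictions of the field independent. Conditionally on the pair variables, this deletion only translates the $\zeta_i$. It therefore changes the joint law on $E_1\cup E_2$, in total variation, by at most
$$C\sum_{i\in E_1,\,j\in E_2}\sqrt{\varphi_{ij}}\le C\min(|E_1|,|E_2|)\,e^{-c\operatorname{dist}(E_1,E_2)}.$$
So Assumption 3 holds for every $\xi$. An independent copy of the field in each cell satisfies Assumptions 1–3, both ours and those of [4], as needed in Remark 2.

For Remark 1, take $N=1$. Use the same realization $\widetilde\epsilon_1,\widetilde\epsilon_2,\dots$ in every cell, multiplied by an independent random sign for each cell. The laws within cells are unchanged, and distinct cells are uncorrelated. The $d_k$ differ by at most $2$, so $Z_k^2=Z_1^2+o_{\mathbb P}(1)$ uniformly in $k$. Under $H_0$, (6.2) applied within one cell and $p=o(d)$ give $\widehat\sigma^2\to1$ in probability, and
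$$\frac{T_n}{\rho\sqrt K}=\Big(\frac1K\sum_kw_k\Big)(Z_1^2-S)+o_{\mathbb P}(1).$$
Here $\operatorname{Var}(Z_1^2)\to2S^2$ and $\mathbb EZ_1^6\le C$. Thus $T_n/\rho$ fluctuates on the scale $\sqrt K$, and no deterministic centring makes it tight.
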